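\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sk}{\mathsf{k}}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}

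\title{\LARGE \bf Restless Bandits with Team Actions: The Exact Many-Arm Limit under Reversible Idling, and Undecidability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run average control of $N$ finite-state arms that are grouped, at every step, into teams of bounded size whose members change state jointly. The model has no single-armed relaxation, but its certainty equivalence control problem is still linear. We show that the usual static linear program can then be wrong by a constant for every $N$, and we find the correct one. Call a set of team activities sustainable if it can be run in fluid equilibrium whatever positive values its outcome probabilities take. Assume that idling is reversible: any drift of an idle arm can be undone, without periodicity obstructions, by activities that change this arm alone. This holds, for instance, if idle arms keep their state. Then, for each fixed initial distribution, the optimal gain is within $\calO(1/\sqrt N)$ of the static program restricted to sustainable activities, and this rate is optimal in general. All other activities may be irreversible. Deciding whether the limit is $0$ or $1$ is NP-hard under our assumption. Without the assumption it is undecidable, already for teams of at most four arms.
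\end{abstract}

\section{Introduction}

In a Restless Bandit (RB), arms compete for a budget but move independently of each other \cite{whittle}. Many allocation problems lack this independence. A planner who pairs two workers changes the skills of both, and a processing step turns several items into a random set of products. The future of an arm then depends on the partners chosen for it, so there is no single-armed Markov Decision Process (MDP) to solve. Yan \cite{yan} proposed to analyze RBs through the deterministic Certainty Equivalence Control (CEC) problem instead of the single-armed MDP, and identified the linearity of that problem as the reason the method extends. The CEC problem stays linear when arms act in teams, which raises the question of how much linearity alone delivers. A new difficulty appears: a run of bad outcomes can use up the kind of arm that a team needs, and over an infinite horizon every possible run occurs. This paper determines the resulting limit for a broad class of team models, and shows that no algorithm determines it for all of them.

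\textbf{Contributions:}
\begin{itemize}
\item Under reversible idling (Definition~\ref{def:idling}), we prove that the many-arm limit is the value of an explicit linear program, and we attain it within $\calO(1/\sqrt N)$ by an ``align and repair'' policy (Theorem~\ref{thm:main}). The controlled system may be multichain, and no attractor or non-degeneracy condition is needed.
\item In the same class, we obtain a necessary and sufficient condition for the usual static program to be tight for all rewards (Corollary~\ref{cor:tight}). It explains why the correction is invisible for independent arms.
\item We prove that distinguishing limit $0$ from limit $1$ is NP-hard within this class (Theorem~\ref{thm:np}) and undecidable for general team models (Theorem~\ref{thm:undecidable}).
\end{itemize}

\textbf{Notations:} Inequalities and integer parts of vectors are componentwise, and $|\bz|$ is the $\ell^1$-norm. The capitals $\bX,\bU$ count arms and teams, and $\bx,\bu$ are their fluid counterparts. Constants $C,C_0,C_1,\dots$, and those hidden in $\calO(\cdot)$, may depend on the model and the initial distribution, but not on $N$. The value of $C$ may change between uses.

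\section{Problem Setup and Related Literature}

\subsection{The Team Model}

Each of $N$ arms has a state in a finite set $\calS$. There is a finite set $\calJ$ of \emph{activities}. Activity $j$ is performed by a team of composition $\bc_j\in\mathbb{N}^{\calS}\setminus\{\bzero\}$ and earns $r_j\in\mathbb{R}$. It changes the composition to $\bc_j+\bd$ with probability $p_j(\bd)>0$, where the \emph{displacement} $\bd$ ranges over a finite set $\calD_j\subset\mathbb{Z}^{\calS}$. Arms are conserved: $\bc_j+\bd\ge\bzero$ and $\sum_s d_s=0$. Every state has a designated \emph{idle} activity, performed by one arm alone. An idle arm may change state. We write
\[
\bar\bd_j:=\sum_{\bd}p_j(\bd)\,\bd,\quad \calD_J:=\bigcup_{j\in J}\calD_j,\quad \kappa:=\max_j|\bc_j|.
\]

At each step the controller observes the counts $\bX(t)$ and partitions the arms into teams, $U_j(t)$ of which perform $j$. Teams draw their displacements independently, and $\bX(t+1)$ is $\bX(t)$ plus their sum. We fix a rational distribution $\bx_0$ and consider those $N$ for which $\bX(0)=N\bx_0$ is integral. The problem is
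\begin{equation}\label{eq:stochastic}
\begin{aligned}
V_N:=\max\ \ &\liminf_{H\to\infty}\frac1{NH}\sum_{t=0}^{H-1}\E[\br\cdot\bU(t)]\\
\text{s.t.}\ \ &\sum_j U_j(t)\,\bc_j=\bX(t),\quad \bU(t)\in\mathbb{N}^{\calJ}.
\end{aligned}
\end{equation}
This is a finite MDP, so some stationary deterministic policy is optimal among all history-dependent policies \cite[Chapter 9]{puterman}.

The \emph{producible} states form the smallest set that contains the support of $\bx_0$, and that contains the support of every $\bc_j+\bd$, $\bd\in\calD_j$, whenever it contains the support of $\bc_j$. Other states never occur. We delete them once and for all, along with the activities that need them.

An RB with at most $\alpha$ activations per arm, $\alpha$ rational, is a team model. Each unit of budget becomes an extra arm that never changes state, and an activation is a team made of an arm and such a unit. The same device covers weakly coupled MDPs with integer resource consumption and a free action. Teams of two give repeated matching with evolving types. Models whose idle arms keep their state give closed processing networks, or conservative Petri nets, with random outcomes.

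\subsection{The Optimal-Control Relaxation}

\subsubsection{The CEC Problem}

Replacing displacements by their means gives the linear control system
\begin{equation}\label{eq:cec}
\begin{aligned}
&\bx(t+1)=\bx(t)+\sum_j u_j(t)\,\bar\bd_j,\\
&\sum_j u_j(t)\,\bc_j=\bx(t),\qquad \bu(t)\ge\bzero,
\end{aligned}
\end{equation}
in which the long-run average of $\br\cdot\bu(t)$ is to be maximized.

\subsubsection{Static Problems and Sustainability}

For $J\subseteq\calJ$, define
\begin{equation}\label{eq:static}
\begin{aligned}
V_e(J):=\max_{\bu,\bh\ge\bzero}\ \ &\br\cdot\bu\\
\text{s.t.}\ \ &\sum_{j}u_j\bar\bd_j=\bzero,\quad u_j=0\ \ (j\notin J),\\
&\sum_{j}u_j\bc_j=\bx_0+\sum_{j\in\calJ}h_j\bar\bd_j.
\end{aligned}
\end{equation}
Here $\bu$ is a stationary control of \eqref{eq:cec}, and $\bh$ counts the activities performed on the way to it. Every feasible point has $\sum_j u_j|\bc_j|=1$. The choice $J=\calJ$ is the team version of the refined static problem in \cite{yan}, which goes back to \cite{hordijk}. Our correction is a smaller $J$.

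\begin{defi}(Sustainable Activities)\label{def:sustainable}
A set $J\subseteq\calJ$ is \emph{sustainable} if, for every choice of probability laws $q_j$ with support exactly $\calD_j$, there are numbers $u_j>0$, $j\in J$, such that
\[
\sum_{j\in J}u_j\sum_{\bd}q_j(\bd)\,\bd=\bzero.
\]
A union of sustainable sets is sustainable. We denote the largest one by $\calJ^*$.
\end{defi}

Call $j$ a \emph{descent activity} for $\phi\in\mathbb{R}^{\calS}$ if $\phi\cdot\bd\le0$ for all $\bd\in\calD_j$, with strict inequality for some $\bd$.

\begin{lem}(Descent Test)\label{lem:test}
A set $J$ is sustainable if and only if it contains a descent activity for every $\phi$ that is not orthogonal to all of $\calD_J$.
\end{lem}

\begin{proof}
Suppose that such a $\phi$ has no descent activity in $J$. For each $j\in J$, either $\phi$ is orthogonal to $\calD_j$ or some $\bd\in\calD_j$ has $\phi\cdot\bd>0$, and the second case occurs. In that case let $q_j$ put almost all its mass on this $\bd$. Every positive combination of the mean displacements then has positive inner product with $\phi$, so $J$ is not sustainable.

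Conversely, suppose that for some $(q_j)$ the mean displacements $\mathbf{v}_j$ have no vanishing combination with all coefficients positive. Stiemke's theorem of the alternative gives $\phi$ with $\phi\cdot\mathbf{v}_j\ge0$ for all $j\in J$, strictly for some $j$. This $\phi$ is not orthogonal to $\calD_J$. It has no descent activity in $J$, since one would satisfy $\phi\cdot\mathbf{v}_j<0$.
\end{proof}

\subsubsection{Value Comparison}

\begin{lem}(The Sustainable Program Is an Upper Bound)\label{lem:upper}
In every team model, the activities used in a recurrent class of a stationary deterministic policy form a sustainable set. Moreover, for all $N$,
\[
V_N\le V_e(\calJ^*)\le V_e(\calJ).
\]
\end{lem}

\begin{proof}
Replace the $p_j$ by laws $q_j$ with the same supports. The recurrent class remains closed and irreducible. Under its new stationary law, each activity used in the class has a positive mean rate, and the mean total displacement is zero. This proves the first claim.

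Under an optimal stationary deterministic policy, let $\bu$ be the Ces\`aro limit of $\E[\bU(t)]/N$. Then $V_N=\br\cdot\bu$, and $\bu$ is supported on $\calJ^*$ by the first claim. We have
\[
\frac{\E[\bX(t)]}{N}=\bx_0+\sum_j\Big(\sum_{\tau<t}\frac{\E[U_j(\tau)]}{N}\Big)\bar\bd_j.
\]
Dividing by $t$ gives $\sum_j u_j\bar\bd_j=\bzero$. The identity also places $\E[\bX(t)]/N-\bx_0$ in the closed convex cone generated by the $\bar\bd_j$. Its Ces\`aro limit $\sum_j u_j\bc_j-\bx_0$ lies there too, which provides $\bh$.
\end{proof}

\subsection{Comparison with Earlier Work}

For independent arms, the classical asymptotic optimality results need a global attractor \cite{weber,verloop}. Hong et al.\ \cite{hong} obtain an $\calO(1/\sqrt N)$ gap when an optimal single-armed policy is unichain and aperiodic. Yan \cite{yan} and Goldsztajn and Avrachenkov \cite{goldsztajn} obtain an $o(1)$ gap under reachability-type conditions, and faster rates for weakly coupled MDPs are studied in \cite{hong26}. In all these works, arms move independently given their actions. Our class contains communicating aperiodic RBs with an at-most budget. We do not treat exact budgets.

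\begin{table}[ht]
\centering
\begin{tabular}{|p{1.35cm}|p{1.5cm}|p{2.6cm}|p{1.35cm}|}
\hline
Result & Transitions & Assumption & Gap\\ \hline
\cite{hong} & Independent & Aperiodic unichain & $\calO(1/\sqrt N)$\\ \hline
\cite{yan,goldsztajn} & Independent & Reachability type & $o(1)$\\ \hline
Theorem~\ref{thm:main} & Joint & Reversible idling & $\calO(1/\sqrt N)$\\ \hline
\end{tabular}
\end{table}

Matching with evolving types has been studied for a continuum of agents with discounting \cite{andersonsmith}. Static planning programs are standard for open processing and matching systems \cite{harrison,nazari}, and the constraint on $\bh$ in \eqref{eq:static} is the state equation of continuous Petri nets \cite{fraca}. For uncontrolled reaction networks, it is known that a finite population can suffer extinction although its fluid model is stable \cite{anderson}. Population control problems in which all agents receive one common action are studied in \cite{bertrand}. We know of no earlier characterization of the limit of \eqref{eq:stochastic}.

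Our policy uses the alignment idea of \cite{yan,goldsztajn}: keep as large a multiple of the optimal stationary point as possible in operation, and treat the remainder separately. Lemma~\ref{lem:safe} is in the spirit of vector balancing games \cite{barany}, bounding games \cite{jls}, and the invariant polygons used for endotactic reaction networks \cite{craciun}.

\textbf{Roadmap:} Lemma~\ref{lem:safe} shows that every sustainable displacement can be undone without leaving a bounded region. Lemma~\ref{lem:repair} turns this into a repair kit with a bounded number of arms. Theorem~\ref{thm:main} shows that $\calO(\sqrt N)$ kits suffice to attain $V_e(\calJ^*)$. Section~\ref{sec:hard} gives the two hardness results.

\section{Sustainability and Asymptotic Optimality}

\subsection{Safe Paths}

Definition~\ref{def:sustainable} only concerns mean displacements. The next lemma converts it into a guarantee that holds for every outcome.

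\begin{lem}(Sustainable Displacements Can Be Undone Safely)\label{lem:safe}
Let $\calD:=\calD_{\calJ^*}$. There is a finite set $\calB\subset\mathbb{Z}^{\calS}$ containing $\calD\cup\{\bzero\}$ in which every point $\bz$ has a \emph{safe path}: points $\bz=\bz_0,\dots,\bz_m=\bzero$ and activities $j_1,\dots,j_m\in\calJ^*$ such that
\[
\bz_i\in\bz_{i-1}+\calD_{j_i}\subseteq\calB\qquad(1\le i\le m).
\]
\end{lem}

\begin{proof}
We may assume that $\calD$ contains a nonzero vector. Let $\Lambda$ be the additive group generated by $\calD$. On the linear span of $\calD$, let $\|\cdot\|$ be the norm whose unit ball is the zonotope
\[
\Big\{\sum_{\bd\in\calD}\lambda_{\bd}\,\bd\ :\ |\lambda_{\bd}|\le1\Big\}.
\]
Then $\|\bz\|=\max_{\psi\in\Psi}\psi\cdot\bz$, where $\Psi$ is the finite set of facet normals, scaled so that $\sum_{\bd}|\psi\cdot\bd|=1$. Let $\gamma$ be the smallest nonzero value of $|\psi\cdot\bd|$, and put $M_0:=2|\Psi|/\gamma$.

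\paragraph{Step One}
Fix $\bz\in\Lambda$ with $M:=\|\bz\|>M_0$. Sort the numbers $\psi\cdot\bz$ in decreasing order. Let $\Psi_{\bz}$ contain the normals that come before the first gap larger than $2$, or all normals if there is no such gap. Each $\psi\in\Psi_{\bz}$ satisfies
\begin{equation}\label{eq:top}
M-\psi\cdot\bz\le2|\Psi|<\gamma M.
\end{equation}
We claim that no $\bd\in\calD$ has $\psi\cdot\bd>0>\psi'\cdot\bd$ with $\psi,\psi'\in\Psi_{\bz}$. Write $\bz=M\sum_{\bd}\lambda_{\bd}\bd$ with $|\lambda_{\bd}|\le1$. For every normal $\psi$,
\[
M-\psi\cdot\bz=M\sum_{\bd}\big(|\psi\cdot\bd|-\lambda_{\bd}\,\psi\cdot\bd\big),
\]
and all terms are nonnegative. A displacement with opposite signs would contribute at least $\gamma M(1-\lambda_{\bd})$ for $\psi$ and at least $\gamma M(1+\lambda_{\bd})$ for $\psi'$. These add up to $2\gamma M$, contradicting \eqref{eq:top}.

\paragraph{Step Two}
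Put $\phi:=\sum_{\psi\in\Psi_{\bz}}\psi$. By Step One, there is no cancellation in any of the sums $\phi\cdot\bd$. So $\phi$ is not orthogonal to $\calD$, and Lemma~\ref{lem:test} gives a descent activity $j\in\calJ^*$. For the same reason, $\psi\cdot\bd\le0$ for all $\psi\in\Psi_{\bz}$ and $\bd\in\calD_j$, with strict inequality for some $\psi$ and some $\bd^*\in\calD_j$.

A displacement changes each number $\psi\cdot\bz$ by at most $1$. Because of the gap, the normals of $\Psi_{\bz}$ still occupy the top positions afterwards. Hence $\|\bz+\bd\|\le\|\bz\|$ for every $\bd\in\calD_j$, and the sorted list at $\bz+\bd^*$ is lexicographically smaller than the one at $\bz$.

Repeat this construction from $\bz+\bd^*$. No point is visited twice, and balls in $\Lambda$ are finite. We therefore reach a point of norm at most $M_0$, using only activities none of whose outcomes increases the current norm.

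\paragraph{Step Three}
By sustainability, some combination of all the vectors of $\calD$ with positive coefficients vanishes. The vectors are integral, so the coefficients can be taken integral. Thus each $-\bd$, and so each element of $\Lambda$, is a finite sum of elements of $\calD$.

For each of the finitely many points of $\Lambda$ of norm at most $M_0$, fix a path to $\bzero$ with steps in $\calD$. Let $M_1$ exceed by $1$ the largest norm on these paths, and put $\calB:=\{\bz\in\Lambda:\|\bz\|\le M_1\}$. Since $\|\bd\|\le1$, the fixed paths are safe. By Step Two, every point of $\calB$ is safely joined to one of them.
\end{proof}

\subsection{Reversible Idling and Repair Kits}

Following a safe path takes time, and other arms must wait meanwhile. Our one assumption is that waiting does no lasting harm.

\begin{defi}(Reversible Idling)\label{def:idling}
Idling is \emph{reversible} if there are a partition of $\calS$ into \emph{classes} and a set of activities called \emph{moves}, containing all idle activities, such that:
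\begin{enumerate}
\item A move is performed by one arm, which stays in its class, and by a possibly empty set of \emph{tools}, which keep their states. Each tool state is a class by itself and has positive mass under $\bx_0$.
\item On each class, the directed graph of transitions that moves make possible is strongly connected and aperiodic.
\end{enumerate}
\end{defi}

The definition holds without tools if idle arms keep their state, and more generally if every state of the idle chain is recurrent and aperiodic. It holds for communicating aperiodic RBs with an at-most budget, with budget units as tools. It places no condition on activities other than moves.

Let $\Pi\bz$ be the vector of class totals of $\bz$. A \emph{toolbox} consists of $\kappa^2$ arms in each tool state, enough for $\kappa$ simultaneous moves. Its arms are only ever used as tools or left idle. By the second condition, there is $T_0$ such that any two states of a class are joined by a walk of length exactly $T_0$. So, given a toolbox, any set of arms with class counts $\Pi\bc_j$ can be brought to the exact composition $\bc_j$ in $T_0$ steps with probability bounded away from zero. We call this an \emph{assembly attempt}. Neither attempts nor idling change class counts.

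Put $k:=\kappa+\max_{\bz\in\calB}|\bz|$. A \emph{kit} is a toolbox together with $k$ further arms from each class. A \emph{job of type $j$} is a toolbox together with arms whose class counts are $k\bone+\Pi(\bc_j+\bz)$, for a recorded $\bz\in\calB$.

\begin{lem}(Repair)\label{lem:repair}
Under reversible idling, there are $T\ge1$ and $p>0$ with the following property. Any job of type $j$ can be operated for $T$ steps, using only its own arms, so that it surely remains a job of type $j$. With probability at least $p$, it ends as a kit together with a team of composition exactly $\bc_j$.
\end{lem}

\begin{proof}
Apart from its toolbox, a job has at least $\kappa$ arms in each class, so it can attempt to assemble any team. Fix a safe path for each point of $\calB$, let $m$ bound their lengths, and put $T:=(m+1)(T_0+1)$.

Go through the activities on the path of the recorded $\bz$. For each one, make an assembly attempt. If it succeeds, perform the activity and add the displacement to $\bz$. After a failed attempt or a displacement that leaves the path, idle until time $T$. Safety keeps $\bz$ in $\calB$ in all cases.

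If the path is completed, then $\bz=\bzero$. Idle until time $T-T_0$ and attempt to assemble $\bc_j$. The whole procedure needs a bounded number of favorable events, each with conditional probability bounded away from zero.
\end{proof}

\subsection{The Align and Repair Policy}

Fix an optimal solution $(\bu,\bh)$ of \eqref{eq:static} for $\calJ^*$, and let $J\subseteq\calJ^*$ be the support of $\bu$. The policy maintains a fixed number of teams of each type $j\in J$. A \emph{ready} team has composition exactly $\bc_j$. A \emph{broken} team has class counts $\Pi(\bc_j+\bd)$ for a recorded $\bd\in\calD_j\cup\{\bzero\}$. A broken team and a kit together form a job. The next lemma, proved in Section~\ref{app:prepare}, supplies the initial teams and kits.

\begin{lem}(Preparation)\label{lem:prepare}
Assume reversible idling, fix $A>0$, and let $K:=\lceil A\sqrt N\rceil$. There are a control phase of almost surely finite length and a random integer $L\in[0,N]$ with $\E[N-L]=\calO(\sqrt N)$ such that, when $L>0$, the phase ends with $K$ kits and $\lfloor Lu_j\rfloor$ broken teams for each type $j\in J$, all disjoint.
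\end{lem}

Repairing every team after every use would be too slow. Most displacements cancel each other, however. Put $\nu_{j,\bd}:=u_jp_j(\bd)>0$ for $j\in J$ and $\bd\in\calD_j$. This vector lies in the rational cone
\[
\Big\{\bm\ge\bzero:\ \sum_{j,\bd}m_{j,\bd}\,\bd=\bzero\Big\}.
\]
Fix a decomposition $\nu=\sum_i\lambda_i\bm^i$ with $\lambda_i\ge0$ and finitely many integer vectors $\bm^i$ of the cone. Suppose that in some step $n_{j,\bd}$ ready teams of type $j$ draw displacement $\bd$. Define
\begin{equation}\label{eq:align}
\theta:=\min_{j,\bd}\frac{n_{j,\bd}}{\nu_{j,\bd}},\qquad \bm:=\sum_i\lfloor\theta\lambda_i\rfloor\,\bm^i.
\end{equation}
Then $m_{j,\bd}\le n_{j,\bd}$, so we can select $m_{j,\bd}$ teams for each pair $(j,\bd)$. Their displacements sum to zero. Their arms can therefore be regrouped at once into the same numbers of ready teams of each type.

\begin{algorithm}
\SetAlgoLined
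\KwIn{An optimal solution $(\bu,\bh)$ of \eqref{eq:static} for $\calJ^*$.}
Run the phase of Lemma~\ref{lem:prepare}, and idle forever if $L=0$\;
\For{each epoch of $T$ steps}{
Give every free kit of type $j$ an unattended broken team of type $j$, while such teams remain\;
\For{each step of the epoch}{
Operate the jobs as in Lemma~\ref{lem:repair}, let all ready teams perform their activities, and idle all other arms\;
Regroup the teams selected by \eqref{eq:align}, and declare the other formerly ready teams broken\;
}
Split each successful job into a free kit and a ready team\;
}
\caption{The align and repair policy.}
\label{alg:policy}
\end{algorithm}

\subsection{The Sustainable Program Is the Exact Limit}

\begin{thm}(Exact Many-Arm Limit under Reversible Idling)\label{thm:main}
Fix a team model and a rational initial distribution $\bx_0$ for which idling is reversible. There is a constant $C$ such that, whenever $N\bx_0$ is integral,
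\[
V_e(\calJ^*)-\frac{C}{\sqrt N}\le V_N\le V_e(\calJ^*).
\]
Algorithm~\ref{alg:policy}, with a sufficiently large constant $A$, attains the lower bound.
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, condition on the outcome of the preparation phase, with $L>0$. Let $R_j$ be the number of ready teams of type $j$, and define the alignment level and its deficit by
\[
\delta:=\min_{j\in J}R_j/u_j,\qquad W:=L-\delta\ge0.
\]

\paragraph{Step One}
We bound the loss of alignment. In one step, put $\eta:=\max_{j,\bd}|n_{j,\bd}-R_jp_j(\bd)|$. Given the past, $\E[\eta^2]$ is at most the sum of the variances of the $n_{j,\bd}$, hence at most $N$. By \eqref{eq:align},
\[
\theta\ge\delta-C\eta,\qquad(\theta-C)\,\nu\le\bm\le\theta\,\nu.
\]
After regrouping, the number of ready teams of type $j$ thus lies between $(\theta-C)u_j$ and $\theta u_j$. This has two consequences.

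First, the total decrease $\xi\ge0$ of $\delta$ over the regroupings of an epoch satisfies $\E[\xi^2]\le C_1N$, given the past. The constant $C_1$ does not depend on $A$.

Second, $R_j\le(\delta+C)u_j$ after each regrouping. The end of an epoch adds at most $K$ ready teams per type. So at the start of every epoch,
\begin{equation}\label{eq:balanced}
R_j\le(\delta+C)u_j+K\qquad(j\in J).
\end{equation}

\paragraph{Step Two}
We bound the gain from repairs. Let $Y_j\le K$ be the number of successful jobs of type $j$ in an epoch, and put $G:=\min_jY_j$. Since $u_j\le1$, these jobs raise $\delta$ by at least $G$. The deficits at the starts of two consecutive epochs therefore satisfy
\begin{equation}\label{eq:recursion}
0\le W'\le W+\xi-G.
\end{equation}
By \eqref{eq:balanced}, at least $(W-C)u_j-K-1$ teams of type $j$ are broken, counting those inside jobs. So there is $C_2$ such that all kits are occupied when $W\ge C_2K$. Jobs then succeed independently, each with probability at least $p$, and
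\[
\E[G]\ge pK-\sum_{j\in J}\E\big|Y_j-\E[Y_j]\big|\ge pK-|J|\sqrt K.
\]
Choose $A$ so large that the right side is at least $\sqrt{C_1N}+\sqrt N$ for all $N$. Then $\E[\xi-G]\le-\sqrt N$ whenever $W\ge C_2K$.

\paragraph{Step Three}
Square \eqref{eq:recursion} and take expectations given the past:
\begin{align*}
\E[W'^2]-W^2&\le2W\,\E[\xi-G]+\E[(\xi-G)^2]\\
&\le-2\sqrt N\,W+C_3N.
\end{align*}
For $W\ge C_2K$ this follows from Step Two. For $W<C_2K$ it holds because all the terms are $\calO(N)$. Summing over epochs shows that the long-run average of $\E[W]$ is at most $C_3\sqrt N/2$. Inside an epoch the deficit is at most $W+\xi$. Hence the long-run average of $\E[N-\delta]$ is at most $N-L+\calO(\sqrt N)$, uniformly in $L$.

At every step $\delta u_j\le R_j\le Nu_j$, and $\sum_ju_j|\bc_j|=1$. Thus $\sum_j(Nu_j-R_j)\le N-\delta$, and at most $N-\delta$ arms are outside ready teams. The reward of the step is at least
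\[
N\,\br\cdot\bu-2(N-\delta)\max_j|r_j|.
\]
This also holds when $L=0$, with $\delta=0$. The preparation phase is almost surely finite and does not affect long-run averages. Averaging over $L$ with Fatou's lemma and Lemma~\ref{lem:prepare} completes the proof.
\end{proof}

\subsection{Discussion on Sustainability}\label{subsec:discussion}

The restriction to $\calJ^*$ can remove the entire value. Take two states, expert $\se$ and novice $\sn$, with $\bx_0=(\frac12,\frac12)$. Idle arms keep their state and earn nothing. A team $\{\se,\sn\}$ earns $2$ and becomes $\{\se,\se\}$ or $\{\sn,\sn\}$ with equal probability. Pairing all arms is a stationary control of \eqref{eq:cec}, so the CEC value and $V_e(\calJ)$ both equal $1$. But the indicator of $\se$ has no descent activity. Hence $\calJ^*$ contains only the idle activities, and $V_N=0$ for every $N$.

Now add the one-arm activities $\sn\to\se$ and $\se\to\sn$, with arbitrarily large costs. All activities become sustainable, and Theorem~\ref{thm:main} gives $V_N\to1$, although the optimal static solution runs both additions at rate zero. If only one of them is added, the value stays $0$.

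The rate in Theorem~\ref{thm:main} cannot be improved. Modify the original example so that every activity, including idling, redraws the states of its members independently and uniformly. Then $V_e(\calJ^*)=1$, while $V_N=1-\E|2X-N|/N$ with $X$ binomial of parameters $(N,\frac12)$. The gap has order $1/\sqrt N$.

\begin{cor}(When the Usual Static Program Is Tight)\label{cor:tight}
Under reversible idling, $V_N\to V_e(\calJ)$ for every reward vector if and only if every $\bu$ feasible in \eqref{eq:static} for $J=\calJ$ is supported on $\calJ^*$. This holds in each of the following cases:
\begin{enumerate}
\item No activity changes class counts, as when the idle chain is irreducible and aperiodic.
\item All activities are deterministic.
\item In each activity, only one designated member can change state.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, suppose a feasible $\bu$ has $u_j>0$ with $j\notin\calJ^*$, and reward activity $j$ only.

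In the first case, any $\phi$ that is constant on classes is orthogonal to all displacements. For any other $\phi$, take a class on which it is not constant. By strong connectivity, some move starts at a maximizer of $\phi$ in this class and can leave the set of maximizers. That move is a descent activity, so $\calJ^*=\calJ$.

In the second case, there is only one choice of $(q_j)$, so the support of any stationary $\bu$ is sustainable.

In the third case, a stationary $\bu$ is an invariant state-action measure of an ordinary MDP, that of the designated member. Under the induced policy, its support is a union of closed communicating classes. This depends only on the supports of the $p_j$. A positive invariant measure therefore exists for every $(q_j)$.
\end{proof}

The third case includes weakly coupled models. The first case allows arbitrary joint transitions: in repeated matching where unmatched types follow an irreducible aperiodic chain, the usual static program is tight within $\calO(1/\sqrt N)$.

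\section{Limits of Computation}\label{sec:hard}

The set $\calJ^*$ is computable. Start from $J=\calJ$. If some $\phi$ violates the test of Lemma~\ref{lem:test}, delete every activity with a displacement not orthogonal to $\phi$, since no sustainable subset of $J$ contains it. Repeat until the test holds. The test depends only on the signs of the numbers $\phi\cdot\bd$, so it suffices to try one point in each face of a hyperplane arrangement. This takes polynomial time when $|\calS|$ is fixed. When $|\calS|$ is part of the input, the problem is hard.

\begin{thm}(Hardness under Reversible Idling)\label{thm:np}
It is NP-hard to distinguish $\lim_NV_N=0$ from $\lim_NV_N=1$, even if idle arms keep their state and teams have at most three members.
\end{thm}

\begin{proof}
Take a 3-CNF formula with three distinct variables per clause. The states are the literals and an initial state $o$, in which all arms start. An arm in state $o$ may convert itself into any literal. For each clause $\ell_1\vee\ell_2\vee\ell_3$, the team $\{\bar\ell_1,\bar\ell_2,\bar\ell_3\}$ earns $3$, and one uniformly chosen member is negated. All other rewards are $0$.

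Given a satisfying assignment, let $\phi$ equal $1$ on true literals, $0$ on false literals and $-1$ on $o$. Every non-idle activity has a displacement with $\phi\cdot\bd>0$. So $\calJ^*$ contains only idle activities, and $V_N=0$.

Otherwise, let $J$ be a minimal unsatisfiable set of clauses. Suppose that some $\phi$ violates the test of Lemma~\ref{lem:test} for $J$. Set a literal $\ell$ to true when $\phi_\ell>\phi_{\bar\ell}$, and leave tied variables unassigned. Each clause of $J$ is then satisfied or has no assigned variable, and at least one is satisfied. By minimality, the remaining clauses can be satisfied using the unassigned variables, a contradiction. So $J$ is sustainable and supports a stationary $\bu$, which we scale so that $3\sum_ju_j=1$. The conversions from $o$ provide $\bh$. Hence $V_e(\calJ^*)=1$, and Theorem~\ref{thm:main} applies.
\end{proof}

The partial assignments in this proof are known as autarkies, and the sustainable sets of clauses are the lean clause-sets of \cite{kullmann}. If idling can do lasting harm, the situation is much worse.

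\begin{thm}(Undecidability without Reversible Idling)\label{thm:undecidable}
There is a computable family of team models, with rational data and teams of at most four members, each of which satisfies either $V_N=0$ for all $N$ or $V_N\to1$. No algorithm decides which alternative holds.
\end{thm}

The proof is in Section~\ref{app:undecidable}. It follows that no computable relaxation gives the many-arm limit of all team models, even within an additive error of $1/3$. Since each $V_N$ is computable, there is also no computable bound on the number of arms needed to come this close to the limit.

\section{Conclusion}

Linearity of the CEC problem does not by itself determine the long-run value of a large system. When idling is reversible, one correction suffices: the stationary control may use only activities that remain in balance under every reweighting of their outcomes. For general team models, no computable correction exists. Two questions remain open.

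\subsubsection{Perishable States}
The proof of Theorem~\ref{thm:undecidable} uses teams with several members that are lost if left idle. Which models with such states still have a computable limit?

\subsubsection{Practical Repair}
Our constants depend on the length of the safe paths and can be very large. It would be useful to identify classes of models with small kits, or to replace the kits by model predictive control with the same guarantee.

\begin{thebibliography}{99}
\bibitem{whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A, 1988.
\bibitem{yan} C. Yan. An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913, 2024.
\bibitem{puterman} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{hordijk} A. Hordijk and L. C. M. Kallenberg. Constrained undiscounted stochastic dynamic programming. \emph{Math. Oper. Res.}, 9, 1984.
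\bibitem{weber} R. R. Weber and G. Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 27, 1990.
\bibitem{verloop} I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. \emph{Ann. Appl. Probab.}, 26, 2016.
\bibitem{hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.
\bibitem{goldsztajn} D. Goldsztajn and K. Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751, 2024.
\bibitem{hong26} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.
\bibitem{andersonsmith} A. Anderson and L. Smith. Dynamic matching and evolving reputations. \emph{Rev. Econ. Stud.}, 77, 2010.
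\bibitem{harrison} J. M. Harrison. Brownian models of open processing networks: Canonical representation of workload. \emph{Ann. Appl. Probab.}, 10, 2000.
\bibitem{nazari} M. Nazari and A. L. Stolyar. Reward maximization in general dynamic matching systems. arXiv:1608.01646, 2016.
\bibitem{fraca} E. Fraca and S. Haddad. Complexity analysis of continuous Petri nets. \emph{Fund. Inform.}, 137, 2015.
\bibitem{anderson} D. F. Anderson, G. A. Enciso, and M. D. Johnston. Stochastic analysis of biochemical reaction networks with absolute concentration robustness. \emph{J. R. Soc. Interface}, 11, 2014.
\bibitem{bertrand} N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole. Controlling a population. \emph{Log. Methods Comput. Sci.}, 15, 2019.
\bibitem{barany} I. B\'ar\'any. On a class of balancing games. \emph{J. Combin. Theory Ser. A}, 26, 1979.
\bibitem{jls} M. Jurdzi\'nski, R. Lazi\'c, and S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. In \emph{ICALP}, 2015.
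\bibitem{craciun} G. Craciun, F. Nazarov, and C. Pantea. Persistence and permanence of mass-action and power-law dynamical systems. \emph{SIAM J. Appl. Math.}, 73, 2013.
\bibitem{kullmann} O. Kullmann. Lean clause-sets: Generalizations of minimally unsatisfiable clause-sets. \emph{Discrete Appl. Math.}, 130, 2003.
\bibitem{ruohonen} K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. \emph{J. Inf. Process. Cybern. (EIK)}, 21, 1985.
\bibitem{blondel} V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory Comput. Syst.}, 36, 2003.
\end{thebibliography}

\section{Proof of the Preparation Lemma}\label{app:prepare}

\begin{proof}
Arms that have not been used yet form the \emph{stock}. We label them by their initial states and leave them idle, so they keep their classes. We first describe the phase as if the stock were unlimited in each state of the support of $\bx_0$.

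Set aside $|J|K+1$ toolboxes, one of them for use in this phase. To \emph{fire} activity $j$, take arms with class counts $\Pi\bc_j$, repeat assembly attempts until one succeeds, and perform $j$. This takes an almost surely finite time and changes class counts by $\Pi\bd$, with $\bd$ drawn from $p_j$.

For each state $s$, some finite set of stock arms and some finite sequence of firings produce an arm in the class of $s$ with positive probability. This follows by induction on the definition of producible states: produce the members of a team from disjoint sets, then fire its activity. Combining these procedures over all classes gives a \emph{seed}. It is a fixed finite set of stock arms which, with some probability $p_0>0$, yields one arm from every class. Its other arms, and all arms of a failed seed, idle forever.

Use seeds until $k|J|K$ have succeeded. With the toolboxes, this provides the kits. Then open an empty \emph{workshop} and run rounds $t=1,\dots,N$. In round $t$:
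\begin{enumerate}
\item Transfer $\lfloor t\bx_0\rfloor-\lfloor(t-1)\bx_0\rfloor$ from the stock to the workshop.
\item Fire each $j\in\calJ$ exactly $\lfloor th_j\rfloor-\lfloor(t-1)h_j\rfloor$ times in the workshop.
\item For each $j\in J$, withdraw $\lfloor tu_j\rfloor-\lfloor(t-1)u_j\rfloor$ sets with class counts $\Pi\bc_j$. These are broken teams with $\bd=\bzero$.
\end{enumerate}
A round has a bounded number of operations. So there is $C_0$ such that it can be completed, whatever the outcomes, if the workshop starts it with at least $C_0$ arms in each class. Before each round, add the yields of successful seeds to the workshop until this holds.

Let $\mathbf{M}_t$ be the sum of the centered displacements $\bd-\bar\bd_j$ over the scheduled firings of the first $t$ rounds. The second constraint of \eqref{eq:static} shows that after round $t$, if $b$ successful seeds have been added, the workshop has class counts
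\[
b\bone+\Pi\mathbf{M}_t+\calO(1),
\]
where the last term comes from rounding. The workshop therefore needs at most $C+\max_{t\le N}|\mathbf{M}_t|$ successful seeds in total. The vector $\mathbf{M}_N$ is a sum of $\calO(N)$ independent, bounded, centered terms. By Doob's inequality, the maximum has expectation $\calO(\sqrt N)$.

Let $Z$ be the total number of seeds tried, including those for the kits. Each succeeds with probability $p_0$ given the past. So $\E[Z]$ is $1/p_0$ times the expected number of successes, which is $\calO(\sqrt N)$.

Now run the same procedure with the real stock, and stop when a request cannot be met. Let $L$ be the number of completed rounds. The first $t$ rounds take at most $t\bx_0$ from the stock. Seeds and toolboxes take at most $C(Z+K)$ arms, all from states of positive initial mass. Hence $N-L\le C(Z+K)$ for a larger $C$, and $\E[N-L]=\calO(\sqrt N)$.
\end{proof}

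\section{Proof of Theorem~\ref{thm:undecidable}}\label{app:undecidable}

We use the undecidability of the infinite Post correspondence problem \cite{ruohonen}. An instance consists of a finite alphabet $\Sigma$ and two morphisms $f,g$ that send each letter to a nonempty word over $\{1,2\}$. A solution is an infinite word $w$ with $f(w)=g(w)$. No algorithm decides whether a solution exists. Step One below is a variant of the classical encoding of this problem by probabilistic automata; see \cite{blondel}.

\begin{proof}
\paragraph{Step One}
We build a finite automaton over $\Sigma$ with an initial state $q_0$ and two absorbing states $\oplus,\ominus$. On reading $a$, a non-absorbing state $q$ moves to $\tau_0(q,a)$ or $\tau_1(q,a)$ according to a fair coin.

Let $x,y$ be the real numbers with base-$4$ expansions $0.f(w)$ and $0.g(w)$. Since only the digits $1$ and $2$ occur, $x=y$ exactly when $f(w)=g(w)$. To sample a Bernoulli variable of mean $x$, compare uniform base-$4$ digits with the digits of $f(w)$. Stop at the first difference, and output $1$ if the random digit is smaller. This needs finite memory and a bounded number of coin tosses per letter of $w$.

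Run four independent samplers in parallel, giving $\beta_1,\beta_2$ of mean $x$ and $\beta_1',\beta_2'$ of mean $y$. When all have stopped, compute $(\beta_1-\beta_1')(\beta_2-\beta_2')$. Go to $\oplus$ if it equals $1$, go to $\ominus$ if it equals $-1$, and choose between them by a fair coin if it equals $0$. The probability of $\oplus$ is
\[
\tfrac12+\tfrac12(x-y)^2.
\]
To toss just one coin per input letter, cut the input into blocks of a sufficiently large fixed length, and take the letters of $w$ to be the first letters of the blocks. On every infinite input, the resulting automaton is absorbed almost surely and reaches $\oplus$ with probability at least $\frac12$. Equality holds for some input if and only if the instance has a solution.

\paragraph{Step Two}
The team model has the states $\se,\sn$, a \emph{keeper} state $\sk$, a dead state $\dagger$, the \emph{signal} states $\Sigma\cup\{\#\}$, and the states of the automaton, whose occupants are \emph{workers}. All arms start in $\se$.

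Idle arms in $\se$, $\sn$ or $\dagger$ keep their state. Idle workers and keepers become $\dagger$. A signal is redrawn uniformly and independently from $\Sigma\cup\{\#\}$ in every activity in which it takes part, including idling. The other activities are as follows, with redrawn signals omitted from the outputs.
\begin{enumerate}
\item The team $\{\se,\sn\}$ becomes $\{\se,\se\}$ or $\{\sn,\sn\}$ with equal probability. It earns $2$, and no other activity earns anything.
\item A single arm in $\se$ may become $\#$, or $q_0$, or $\sk$.
\item For $a\in\Sigma$: $\{a,q,q\}\to\{\tau_0(q,a),\tau_1(q,a)\}$ for non-absorbing $q$; $\{a,\oplus\}\to\{\oplus\}$; $\{a,q\}\to\{\ominus\}$ for every worker state $q\ne\oplus$; and $\{a,\sk\}\to\{\sk\}$.
\item For every worker state $q\ne\ominus$: $\{\#,q\}\to\{q_0\}$; $\{\#,q,\ominus\}\to\{q_0,q_0\}$; and $\{\#,q,\sk\}\to\{q_0,\sk\}$.
\item Each activity of items 3 and 4 that contains a keeper has two variants with one more member. One turns this member from $\se$ into $\sn$, and the other from $\sn$ into $\se$.
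\end{enumerate}
Teams have at most four members, and $0\le V_N\le1$.

\paragraph{Step Three}
Suppose that the instance has no solution. Every infinite input then has a prefix after which the automaton is in $\oplus$ with probability greater than $\frac12$. By K\H{o}nig's lemma, some length $H$ works for all inputs. Put $n:=2^H$. A \emph{unit} consists of $n$ workers, initially in $q_0$, one keeper, and $(|\Sigma|+1)(n+1)$ signals. We show that a unit can run forever without a death.

At each step, some symbol is shown by at least $n+1$ of its signals. Use only this symbol in the unit's teams. During the first $H$ letters after the last $\#$, pair equal non-absorbed workers, and treat absorbed workers singly. After $t\le H$ such letters, the worker counts are exactly $n$ times the law of the automaton. For $t<H$ they are even, so the pairing can continue. After $H$ letters, treat all workers singly.

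In both periods fewer than $n/2$ workers are in $\ominus$, by the choice of $H$ and because $\oplus$ and $\ominus$ are absorbing. So when the chosen symbol is $\#$, the keeper and the workers in $\ominus$ can all be given distinct partners not in $\ominus$. Item 4 then resets every worker to $q_0$.

By item 5, the keeper of each unit can also convert one outside arm at every step. Let $b$ be the size of a unit, and fix an integer $M$. Use item 2 to create $m:=\lfloor N/(M+b)\rfloor$ units. Their keepers and $mM$ further arms simulate a team model with states $\se,\sn,\sk$ and a fixed initial distribution. In it, idle arms keep their state, item 1 is available, and a keeper can convert an arm in either direction. All these activities are sustainable. Its static program can convert half of the $mM$ arms and then pair them all. Theorem~\ref{thm:main} gives $\liminf_NV_N\ge M/(M+b)$. Since $M$ is arbitrary, $V_N\to1$.

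\paragraph{Step Four}
Suppose that the instance has a solution, and let $a_1a_2\cdots$ be an input on which $\oplus$ has probability $\frac12$. Fix $N$ and a recurrent class of a stationary deterministic policy. The number of dead arms never decreases, and the number of arms in $\{\se,\sn\}$ never increases. Both are thus constant on the class. So no worker or keeper is ever idle there, and item 2 is not used. Let $n$ be the constant number of workers.

Assume that a keeper is present. For any finite word, there is a positive probability that all signals spell this word together, and the resulting path stays in the class. Let them show $\#$ first. No worker is idle, so all workers are reset to $q_0$. Let the signals then show $a_1,a_2,\dots$.

Write $F_t(q)$ for the probability of reaching $\oplus$ from $q$ on the input $a_{t+1}a_{t+2}\cdots$. The sum of $F_t$ over the workers starts at $n/2$. Each activity of item 3 preserves or lowers it. So there are never more than $n/2$ workers in $\oplus$.

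By induction on $t$, the counts of non-absorbed workers are at most $n$ times the corresponding probabilities of the automaton. These counts are integers, so they vanish after finitely many letters. All workers are then in $\oplus$ or $\ominus$, and at least half are in $\ominus$. Now let all signals show $\#$. Every worker in $\ominus$ and every keeper needs its own partner in $\oplus$. There are too few, so a worker or a keeper is idle, a contradiction.

The class therefore has no keeper, and item 5 is not used in it. Among the activities used, only item 1 can change the number of arms in $\se$, and it is not a descent activity for the indicator of $\se$. By Lemmas~\ref{lem:test} and~\ref{lem:upper}, item 1 is not used either. Every recurrent class earns zero, so $V_N=0$.
\end{proof}

\end{document}
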